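# Is taming necessary for ReLU neural networks with fixed input weights? Ergodicity, non-asymptotic estimates and heavy tails for the SGLD algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient Langevin dynamics (SGLD), without taming, on the ReLU network with fixed input weights that Lim, Neufeld, Sabanis and Zhang train by the tamed algorithm TUSLA. We use the squared loss, bounded data and ordinary weight decay, so the stochastic gradient is discontinuous and grows cubically. Nevertheless, SGLD does not explode. It is geometrically ergodic for every width, every temperature and every stepsize $\lambda$ below the reciprocal of the weight decay. Under a density condition on the inputs, it approximates the Gibbs measure in total variation with error $O(e^{-c\lambda n}+\sqrt\lambda)$ at all times $n$. Its moments behave differently. With one neuron, the invariant law has all moments. With $k\ge2$ neurons, its tail index lies between $e^{-Ck}$ and $2^{2-k}$, however small the stepsize, and the expected excess risk tends to infinity. With a leaky ReLU of any positive slope, the algorithm explodes almost surely.

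## 1. Introduction

Let $k\in\mathbb N$, let $\mathbf c_1,\dots,\mathbf c_k$ be fixed input weights, and let $X=(Y,Z)$ be a random target–input pair. For $\theta=(a,b)\in\mathbb R^k\times\mathbb R^k$ and $\eta>0$, we consider the problem

$$
\text{minimize}\quad u(\theta):=\mathbb E[(Y-\mathfrak N(\theta,Z))^2]+\frac\eta2|\theta|^2,\qquad \mathfrak N(\theta,z):=\sum_{j=1}^ka_j\big(\langle \mathbf c_j,z\rangle+b_j\big)^+ .\tag{1}
$$

For large $\beta$, the measure $\pi_\beta(d\theta)\propto e^{-\beta u(\theta)}d\theta$ concentrates near the minimizers of $u$. The SGLD algorithm [21] samples from it through

$$
\theta_{n+1}=\theta_n-\lambda H(\theta_n,X_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1}.\tag{2}
$$

Here $H$ is the stochastic gradient of $u$, the $X_n$ are copies of $X$, the $\xi_n$ are standard Gaussian vectors, and all of these random variables are independent.

The usual non-asymptotic theory of such schemes requires $H$ to grow at most linearly; see [18] and, for discontinuous gradients, [10]. In (1) the growth is cubic. Explicit schemes with super-linear drift are typically transient [14, 19], and their moments diverge [7]. This led to the tamed unadjusted stochastic Langevin algorithm (TUSLA) of [12], which divides $H$ by $1+\sqrt\lambda|\theta|^{2r}$.

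Lim, Neufeld, Sabanis and Zhang [11] extend TUSLA to gradients that are continuous only in average. They apply it to the network in (1), with $r=2$ and the regularizer $\eta|\theta|^{2r+2}/(2r+2)$. They obtain rate $1/2$ in $W_1$, and rate $1/4$ in $W_2$ and for the expected excess risk. Later work treats tamed subgradients [13], obtains first-order accuracy with a lighter denominator [23], or disregards the trajectories that blow up [8]. In the experiments of [23], untamed SGLD behaves well over ordinary training horizons.

The sixth-order regularizer of [11] would destabilize (2) even with no network present. We therefore ask *whether the ReLU network itself needs taming*. This is the case $r=0$, in which the regularizer is ordinary weight decay and TUSLA is SGLD with rescaled parameters.

The answer depends on how the error is measured. No taming is needed for ergodicity (Theorem 2.2) or for accuracy in total variation at all times (Theorem 2.3). For the $W_2$ error and the expected excess risk, the untamed algorithm succeeds with one neuron and fails with two or more (Theorem 2.4 and Corollary 2.5). To our knowledge, these are the first results on the long-time behaviour of (2) for problem (1).

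The mechanism is as follows. An overshooting step sends the bias of a neuron far below zero, and the neuron then stays inactive while weight decay shrinks it. If its output weight is still large when it wakes up, it can pass an even larger weight to another neuron. Such transfers are too unlikely to make the chain transient, but likely enough to destroy its moments.

That large steps make ReLU networks sparse is a known empirical effect [15]. The catapult analysis of [9] and the polynomial spike probabilities of [4] concern curvatures below a divergence threshold, whereas we must control the chain arbitrarily far above it. Heavy tails for SGD are derived in [5, 6] from multiplicative data noise. The tails found here occur even for deterministic data, and their index does not grow as $\lambda\to0$.

Section 2 states the results and Section 3 applies them. Sections 4 and 5 give the proofs, using auxiliary results proved in Appendix A.

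We write $\mathcal L(\cdot)$ for the law of a random variable, $W_p$ for the Wasserstein distance of order $p$, and $\langle\theta\rangle:=1\vee|\theta|$. For a signed measure $\mu$, put $\|\mu\|_f:=\int f\,d|\mu|$; the case $f=1$ is $\|\mu\|_{TV}$. Positive constants $c,C$ may change from line to line.

## 2. Assumptions and main results

Throughout, $\beta>0$, $0<\lambda<1/\eta$, and $\theta_0$ is deterministic unless stated otherwise. Set $\gamma:=1-\lambda\eta$ and $\nu:=\sqrt{2\lambda/\beta}$. *Step $n$* is the transition from $\theta_n$ to $\theta_{n+1}$, and a prime denotes a value after the step. At step $n$, write

$$
\zeta_j:=\langle\mathbf c_j,Z_{n+1}\rangle,\quad t_j:=b_j+\zeta_j,\quad s_j:=t_j^+,\quad \rho:=2\lambda\Big(\sum_ja_js_j-Y_{n+1}\Big).
$$

Neuron $j$ is *active* if $t_j>0$. Then (2) reads

$$
a_j'=\gamma a_j-\rho s_j+\nu\xi^{a_j},\qquad b_j'=\gamma b_j-\rho a_j\mathbf 1_{\{t_j>0\}}+\nu\xi^{b_j}.\tag{3}
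$$

We denote its transition kernel by $P$, and write $H=\eta\theta+G$.

### 2.1. Assumptions

**Assumption 1.** There is $K\ge1$ such that $|Y|\le K$ and $|\langle\mathbf c_j,Z\rangle|\le K$ almost surely, for all $j$.

The second condition is used only to compare the algorithm with $\pi_\beta$.

**Assumption 2.** Each $\langle\mathbf c_j,Z\rangle$ has a bounded density.

**Remark 2.1.** Assumption 1 gives $|G|\le C\langle\theta\rangle^3$, and this order is attained on an open cone. Under Assumption 2, changing $b_j$ by $\delta$ changes the indicator in (3) with probability at most $C|\delta|$. As in [11], $u$ is then continuously differentiable, and $h:=\nabla u=\mathbb E[H(\cdot,X)]$ satisfies

$$
|h(\theta)-h(\tilde\theta)|\le C(1+|\theta|+|\tilde\theta|)^3|\theta-\tilde\theta|.
$$

### 2.2. Main results

**Theorem 2.2.** *Under Assumption 1, the chain (2) has a unique invariant law $\pi_\beta^\lambda$. There are $c_\lambda,C_\lambda>0$ such that, for all $\theta_0$ and $n$,*

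$$
\|\mathcal L(\theta_n)-\pi_\beta^\lambda\|_{TV}\le C_\lambda\langle\theta_0\rangle e^{-c_\lambda n}.
$$

The next estimate has the form of the $W_1$ bound for TUSLA in [11].

**Theorem 2.3.** *Under Assumptions 1 and 2, for every $k$, $\beta$ and $\theta_0$ there are $\lambda_{\max},c,C>0$ such that, for all $\lambda\le\lambda_{\max}$ and all $n\ge0$,*

$$
\|\mathcal L(\theta_n)-\pi_\beta\|_{TV}\le Ce^{-c\lambda n}+C\sqrt\lambda .
$$

*If $k=1$, the same holds in the norm $\|\cdot\|_{1+|\theta|^p}$ for each $p>0$, with constants depending on $p$.*

Define the tail index $\alpha:=\sup\{p\geq0:\int|\theta|^p\,d\pi_\beta^\lambda<\infty\}$.

**Theorem 2.4.** *Suppose Assumption 1 holds. If $k=1$, then $\alpha=\infty$. If $k\ge2$, then*

$$
e^{-Ck}\le\alpha\le2^{2-k},
$$

*where $C$ is an absolute constant.*

Let $u^*:=\inf u$.

**Corollary 2.5.** *(i) If $k=1$, then in the setting of Theorem 2.3,*

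$$
W_1(\mathcal L(\theta_n),\pi_\beta)+W_2^2(\mathcal L(\theta_n),\pi_\beta)+|\mathbb E[u(\theta_n)]-\pi_\beta(u)|\le Ce^{-c\lambda n}+C\sqrt\lambda .
$$

*(ii) If $k\ge2$ and Assumption 1 holds, then for all $\lambda$, $\beta$ and $\theta_0$, both $\mathbb E[u(\theta_n)]-u^*$ and $W_2(\mathcal L(\theta_n),\pi_\beta)$ tend to infinity as $n\to\infty$. If $k\ge3$, so does $W_1(\mathcal L(\theta_n),\pi_\beta)$.*

**Remark 2.6.** Theorem 2.4 shows that $\log(1/\alpha)$ has order $k$ for large $k$, uniformly in all other parameters. We do not determine $\alpha$ exactly, nor whether $W_1$ diverges for $k=2$. By (5) below, the heavy tail has mass at most $e^{-c/\lambda}$, so simulations with a small stepsize will rarely reveal it.

## 3. Applications

### 3.1. Transfer learning

Although its expected risk diverges, SGLD solves (1) with high probability, and it need not be stopped early.

**Corollary 3.1.** *Suppose Assumptions 1 and 2 hold, and fix $\theta_0$ and $\varepsilon>0$. For all sufficiently large $\beta$, and then all sufficiently small $\lambda$, there is $n_0$ such that*

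$$
\sup_{n\ge n_0}\mathbb P(u(\theta_n)-u^*>\varepsilon)\le\varepsilon .
$$

The experiment in [11, Section 3.1] has $k=15$, nonzero input weights, $Z$ uniform on $[0,1]^2$ and a bounded target. Both assumptions hold there. For this network with ordinary weight decay, Corollary 3.1 applies, and yet the invariant law has no moment of order above $2^{-13}$.

### 3.2. Leaky ReLU

Theorem 2.2 relies on the activation being exactly zero on the negative half-line.

**Proposition 3.2.** *Suppose Assumption 1 holds, and replace $t^+$ in (1) by $\max(t,\epsilon t)$, where $0<\epsilon\le1$. Then the corresponding SGLD iterates satisfy $|\theta_n|\to\infty$ almost surely, for all $k$, $\lambda$, $\beta$ and $\theta_0$.*

## 4. Proof overview of the main results

Assumption 1 is in force from now on. We treat separately the states above a large power of $1/\lambda$, the states below a small multiple of $\lambda^{-1/2}$, and the states in between.

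### 4.1. Auxiliary processes

While neuron $j$ is inactive, its coordinates follow the linear recursion

$$
(a_j,b_j)(i)=\gamma^i(a_j,b_j)(0)+\Xi_i,\qquad \Xi_i:=\nu\sum_{l=1}^i\gamma^{i-l}(\xi_l^{a_j},\xi_l^{b_j}).\tag{4}
$$

Meanwhile, the other neurons follow (3) for a network of width $k-1$, driven by variables independent of $\Xi$.

Let $(\mathcal P_t)$ and $\mathcal A$ be the semigroup and generator of the Langevin diffusion $d\Theta_t=-h(\Theta_t)dt+\sqrt{2/\beta}\,dB_t$. Put

$$
\hat H:=\eta\theta+G\mathbf 1_{\{|\theta|\le\lambda^{-1/6}\}},\qquad \hat h:=\mathbb E[\hat H(\cdot,X)].
$$

Let $\hat P$ and $\bar P$ be the kernels of (2) with $H$ replaced by $\hat H$ and $\hat h$, respectively.

### 4.2. Preliminary estimates

Set

$$
\Lambda:=10k+K+\lambda+\lambda^{-1}+\nu+\nu^{-1}+\gamma^{-1}+(1-\gamma)^{-1},
$$

so that $\Lambda=O(1/\lambda)$ as $\lambda\to0$. If $R\ge\Lambda^{10}$ and $|\theta|\le R$, then (3) gives $|\theta'|\le R^4+\nu|\xi|$. We use this bound without further comment.

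**Proposition 4.1.** *There are $D\ge1$, $\kappa\in(0,1]$ and $D_0$, depending only on $k$, with the following property. If $R:=|\theta_0|\ge\Lambda^{D_0}$, there is a stopping time $\tau$ such that*

$$
1\le\tau\le\frac{D\log R}{\lambda\eta},\qquad\max_{n<\tau}|\theta_n|\le R^D,\qquad\mathbb P(|\theta_\tau|>R^{1/2})\le R^{-\kappa}.
$$

*Moreover, $D$ and $1/\kappa$ are at most $e^{Ck}$ for an absolute constant $C$. For $k=1$, any $\kappa>0$ is admissible, and only $D_0$ depends on it.*

The next lemma follows by the method of drift conditions at random times [22].

**Lemma 4.2.** *Let $q:=\kappa/(8D)$ and $p:=q/(4D)$. There are $D_1,D_2$, depending only on $k$ and $\kappa$, and a function $U$ such that, with $\mathsf B:=\{|\theta|\le\Lambda^{D_1}\}$,*

$$
\langle\theta\rangle^p\le U(\theta)\le\langle\theta\rangle^q,\qquad PU\le e^{-p\lambda\eta}U+\Lambda^{D_2}\mathbf 1_{\mathsf B}.
$$

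*The expected hitting time of $\mathsf B$ from $\theta$ is at most $U(\theta)$.*

In the next three statements, $\lambda$ is sufficiently small and the constants do not depend on it. Define

$$
V(\theta):=|a|^2+\varepsilon_0|b|^2,\qquad\varepsilon_0:=1\wedge\frac{\eta}{2kK^2},\qquad\Psi:=e^{\vartheta V},\qquad0<\vartheta\le\frac{\beta\eta}{16}.
$$

Statements involving the diffusion also require Assumption 2.

**Lemma 4.3.** *There is $v>0$, independent of $\vartheta$, such that $P\Psi\le(1-\lambda)\Psi+C\lambda$ on $\mathsf S:=\{V\le v/\lambda\}$. The same inequality holds everywhere for $\hat P$ and $\bar P$, and $\mathcal A\Psi\le-\Psi+C$.*

Leaving $\mathsf S$ therefore takes time $e^{c/\lambda}$. Returning is much faster.

**Proposition 4.4.** *Let $\varepsilon,D'>0$. If $\lambda$ is small enough and $|\theta_0|\le\lambda^{-D'}$, the chain enters $\mathsf S_0:=\{V\le v/(2\lambda)\}$ within $\lambda^{-2}$ steps with probability at least $e^{-\varepsilon/\lambda}$.*

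**Lemma 4.5.** *With $f:=\Psi^{1/2}$, for all $\theta$ and $n$,*

$$
\|\delta_\theta\hat P^n-\pi_\beta\|_f\le C\Psi(\theta)(e^{-c\lambda n}+\sqrt\lambda).
$$

For the last lemma, $\lambda$ is fixed and $k\ge2$. Given $\Gamma$, we call $\theta$ *charged*, with *charge* $R>\Gamma$, if some $j\in\{1,2\}$ has $|a_j|=R$ and $b_j<-K$, and all coordinates other than $a_j$ have modulus at most $\Gamma$.

**Lemma 4.6.** *There are $\Gamma>K$ and $c,C>0$ such that the following hold from every charged state with sufficiently large charge $R$.*

*(i) With probability at least $cR^{-5/2}$, the chain visits a charged state with charge in $[R^{3/2}/C,\,CR^{3/2}]$ within $C\log R$ steps.*

*(ii) With probability at least $c/R$, one has $|\theta_{k+2}|\ge cR^{3\cdot2^{k-1}}$.*

### 4.3. Proof of the main theorems

**Proof of Theorem 2.2.** The transition density is a mixture of Gaussian densities, and it is bounded below on compact sets of pairs of states. Thus the chain is irreducible and aperiodic, and balls are small sets.

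By [16, Theorem 15.0.1], such a chain with the drift inequality of Lemma 4.2 has a unique invariant law, which integrates $U$ and satisfies $\|\delta_\theta P^n-\pi^\lambda_\beta\|_U\le C_\lambda U(\theta)e^{-c_\lambda n}$. Since $q\le1$, the claim follows. ∎

**Proof of Theorem 2.3.** We first show that

$$
\sup_n\mathbb P(\theta_n\notin\mathsf S)\le e^{-c/\lambda}.\tag{5}
$$

Take $\vartheta=\beta\eta/16$, $c_0:=\vartheta v/2$ and $N:=\lceil e^{c_0/(2\lambda)}\rceil$. By Lemma 4.3 and optional stopping, a chain started in $\mathsf S_0$ leaves $\mathsf S$ within $N$ steps with probability at most

$$
(e^{c_0/\lambda}+C\lambda N)e^{-2c_0/\lambda}\le2e^{-c_0/\lambda}.
$$

Since $\theta_0\in\mathsf S_0$ for small $\lambda$, this covers $n\le N$.

Now consider trials that start in $\mathsf B$, run for $\lceil\lambda^{-2}\rceil$ steps, and then wait until the chain is in $\mathsf B$. By Lemma 4.2, each trial has mean duration at most $\lambda^{-C}$. By Proposition 4.4, each visits $\mathsf S_0$ with probability at least $e^{-c_0/(4\lambda)}$. Lemma 4.2 also gives $\sup_n\mathbb E[U(\theta_n)]\le\lambda^{-C}$.

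Hence, from any deterministic time, the mean waiting time for $\mathsf S_0$ is at most $\lambda^{-C}e^{c_0/(4\lambda)}$. For $n>N$, Markov's inequality at time $n-N$ yields

$$
\mathbb P(\theta_n\notin\mathsf S)\le\lambda^{-C}e^{c_0/(4\lambda)}/N+2e^{-c_0/\lambda}.
$$

This proves (5).

Next decrease $\vartheta$ so that $\vartheta v$ is less than the constant $c$ in (5). The numbers $m_n:=\mathbb E[(\Psi\mathbf 1_{\mathsf S})(\theta_n)]$ satisfy

$$
m_{n+1}\le(1-\lambda)m_n+C\lambda+e^{(\vartheta v-c)/\lambda},
$$

so $\sup_nm_n\le C$.

Fix $n$ and put $n':=(n-\lceil\lambda^{-2}\rceil)^+$. At time $n'$, start a chain $\hat\theta$ with kernel $\hat P$ from $\theta_{n'}\mathbf 1_{\mathsf S}(\theta_{n'})$, using the same data and noise. Lemma 4.3 gives $\sup_i\mathbb E[\Psi(\hat\theta_i)]\le C$. If $\theta_{n'}\in\mathsf S$, the two chains agree until $|\hat\theta_i|>\lambda^{-1/6}$. Therefore

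$$
\mathbb P(\theta_n\ne\hat\theta_n)\le C\lambda^{-2}e^{-c\lambda^{-1/3}}.\tag{6}
$$

Lemma 4.5 gives $\|\mathcal L(\hat\theta_n)-\pi_\beta\|_f\le C(e^{-c\lambda n}+\sqrt\lambda)$. Together with (6), this proves the total variation bound.

For $k=1$ and any $p$, Lemma 4.2 with large $\kappa$ gives $\sup_n\mathbb E|\theta_n|^{2p}\le\lambda^{-C}$. By the Cauchy–Schwarz inequality, the event in (6) contributes $o(\sqrt\lambda)$ to the weighted norm. Since $1+|\theta|^p\le Cf$, the proof is complete. ∎

**Proof of Theorem 2.4.** Since $\pi_\beta^\lambda(U)<\infty$, we have $\alpha\ge\kappa/(32D^2)$. This gives the lower bound and the case $k=1$.

Let $k\ge2$, $p>2^{2-k}$ and $\varepsilon\in(0,1)$. Start the chain from $\pi^\lambda_\beta$. This law has a positive density, so the initial state is charged with charge in $[r_0,2r_0]$ with positive probability.

Put $r_i:=r_0^{(3/2)^i}$ and apply Lemma 4.6(i) repeatedly. The successive charges satisfy $|\log R_i-\log r_i|\le C(3/2)^i$. For large $r_0$, it follows that $r_i^{1-\varepsilon}\le R_i\le r_i^{1+\varepsilon}$ for all $i$.

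After $i$ repetitions, apply Lemma 4.6(ii). Since $\prod_{l<i}r_l\le r_i^2$, the whole sequence has probability at least $c^{i+1}r_i^{-6(1+\varepsilon)}$. It takes at most $T_i:=\lceil C\log r_i\rceil$ steps. By stationarity,

$$
(T_i+1)\int|\theta|^pd\pi_\beta^\lambda=\mathbb E\sum_{n\le T_i}|\theta_n|^p\ge c^{i+2}\,r_i^{\,3\cdot2^{k-1}p(1-\varepsilon)-6(1+\varepsilon)}.
$$

The exponent is positive for small $\varepsilon$. As $r_i$ grows doubly exponentially, letting $i\to\infty$ shows that the integral is infinite. ∎

**Proof of Corollary 2.5.** A maximal coupling gives $W_p^p(\mu,\mu')\le2^{p-1}\|\mu-\mu'\|_{1+|\theta|^p}$. Also $u\le C(1+|\theta|^4)$. Thus (i) follows from Theorem 2.3.

For (ii), Theorems 2.2 and 2.4 and truncation give $\mathbb E|\theta_n|^p\to\infty$ whenever $p>2^{2-k}$. It remains to note that $u\ge\eta|\theta|^2/2$ and that $\pi_\beta$ has all moments. ∎

## 5. Proof of results in Section 3

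**Proof of Corollary 3.1.** The function $u$ is continuous and $u\ge\eta|\theta|^2/2$. Hence $\pi_\beta(u-u^*>\varepsilon)\to0$ as $\beta\to\infty$. Now apply Theorem 2.3. ∎

**Proof of Proposition 3.2.** Put $\bar\theta_n:=\theta_n-\nu\xi_n$, and define $\rho$ using the leaky activation. Then

$$
|\bar\theta_{n+1}|\ge\epsilon|\rho|\big(|\theta_n|-K\sqrt k\big)-|\theta_n|.
$$

Condition on $\bar\theta_n$, and suppose that $R:=|\bar\theta_n|$ is large. The quantity $\rho$ is monotone in $a_j$ and in $b_j$, with slopes of modulus at least $2\lambda\epsilon|t_j|$ and $2\lambda\epsilon|a_j|$, respectively. The coordinates of $\theta_n$ are conditionally independent with bounded densities. Hence, outside an event of probability $CR^{-1/2}$,

$$
\nu|\xi_n|\le R/2,\qquad|\rho|\ge R^{-1/2}\max_j(|a_j|\vee|t_j|).
$$

These inequalities imply $|\theta_n|\ge R/2$ and $|\bar\theta_{n+1}|\ge2R$. Summing the failure probabilities, we find $R_1$ such that $|\bar\theta_n|\ge R_1$ leads to explosion with probability at least $1/2$.

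If $|\bar\theta_n|<R_1$, then with probability bounded below $\theta_n$ lies in a fixed cube $[R_2,R_2+1]^{2k}$. For large $R_2$, this forces $|\bar\theta_{n+1}|\ge R_1$. The conditional probability of explosion is thus always bounded below, and Lévy's zero–one law concludes the proof. ∎

## Appendix A. Proof of auxiliary results

### A.1. Proof of Proposition 4.1

Put

$$
d:=10\cdot16^k,\qquad m:=C_0k^2d^2,\qquad M:=R^{1/(3d)},\qquad Q:=M^{1/m},
$$

where $C_0$ is a large absolute constant. By the choice of $D_0$, the number $Q$ exceeds any required power of $\Lambda$.

We write $x\preceq y$ if $x\le Q^Cy$ with $C$ absolute, and $x\approx y$ if $x\preceq y\preceq x$. Each such factor $Q^C$ is at most $M^{1/10}$. Finally, set

$$
\ell:=\Big\lfloor\frac{\log M}{2\log(1/\gamma)}\Big\rfloor,\qquad n_*:=\Big\lceil\frac{d\log R}{\log(1/\gamma)}\Big\rceil,\qquad T:=(k+2)(n_*+2k).
$$

Then $\ell>2k$ and $T/\ell\le Ckd^2$. Moreover, $T\le D\log R/(\lambda\eta)$ with $D:=(k+2)(d+2k+1)$.

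**Part 1: regular steps.** Call step $0$ *regular* if $\nu|\xi_1|\le Q$. Call step $n\ge1$ regular if $\nu|\xi_{n+1}|\le Q$ and every active neuron satisfies

$$
|a_j|\wedge s_j\ge\frac1Q,\qquad|\rho|\ge\frac{|a_j|\vee s_j}Q,\qquad|\gamma a_j-\rho s_j|\ge\frac{|a_j|}Q,\qquad|\gamma s_j-\rho a_j|\ge\frac{s_j}Q.\tag{7}
$$

Condition on $\theta_{n-1},X_n,X_{n+1}$ and all but one coordinate of $\xi_n$. The remaining coordinate of $\theta_n$ has density at most $1/\nu$.

On $\{t_j>0\}$, the quantity $\rho$ is affine in $a_j$ with slope $2\lambda s_j$, and affine in $b_j$ with slope $2\lambda a_j$. So each of the four bounds contained in the first two inequalities of (7) fails on a set of length at most $C\Lambda/Q$ in a suitable coordinate.

The expression $\gamma a_j-\rho s_j$ is quadratic in $b_j$, with leading coefficient $-2\lambda a_j$. Factorizing it shows that the third inequality fails on a set of length at most $4(2\lambda Q)^{-1/2}$. The fourth is symmetric. Thus a step is irregular with probability at most $Q^{-1/3}$.

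Let $\tau$ be the first $n\ge1$ such that $|\theta_n|\le R^{1/2}$ or step $n-1$ is irregular. We prove two deterministic claims:

- If $n\le T$ and all steps before time $n$ are regular, then $|\theta_n|\le R^d$.
- If all steps before time $T$ are regular, then $|\theta_n|\le R^{1/2}$ for some $n\le T$.

They imply $\tau\le T$ and $\mathbb P(|\theta_\tau|>R^{1/2})\le TQ^{-1/3}\le Q^{-1/4}$. This is the proposition, with $\kappa=1/(12dm)$.

In Parts 2–6 we work within the initial stretch of regular steps, with step indices in $[1,T)$. Note that $|\theta_1|\le R^4$.

**Part 2: the effect of one step.** Put $A_j:=1\vee|a_j|$ and $B_j:=1\vee|b_j|$. Call a step *big* if $|\rho|\ge M$, and *small* otherwise.

(a) During $i$ consecutive inactive steps, a neuron is multiplied by $\gamma^i$, up to an additive error $Q/(1-\gamma)\le Q^2$. Thus $A_j$ and $B_j$ become $\approx1\vee\gamma^iA_j$ and $\approx1\vee\gamma^iB_j$. Also, $b_j'\le2Q$ after an inactive step.

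(b) If $j$ is active at a small step, then $|a_j|,s_j\le QM$ by (7). Hence $A_j',B_j'\le M^3$.

(c) If $j$ is active at a big step, then

$$
|a_j'|\approx|\rho|B_j,\qquad|b_j'|\approx|\rho|A_j,\tag{8}
$$

and $a_j'$ and $b_j'$ have the signs of $\gamma a_j-\rho s_j$ and $\gamma s_j-\rho a_j$, respectively.

To prove (c), note that (7) gives $s_j\approx B_j$, $|a_j|\approx A_j$, $|a_j|\le Q^2|\rho|s_j$, and

$$
|\rho|s_j\le|\gamma a_j-\rho s_j|+|a_j|\le(1+Q)|\gamma a_j-\rho s_j|.
$$

So $|\gamma a_j-\rho s_j|\approx|\rho|B_j\ge M$, which dominates the noise. The argument for $b_j'=\gamma s_j-\rho a_j+O(Q)$ is symmetric.

In particular, $|a_j'|,|b_j'|\ge M^{2/3}$ in (c). If $b_j'<0$, we say that the neuron *dies*. By (a), it is then inactive for the next $\ell$ steps. Otherwise it *survives*, and it is active at the next step. For a survivor, $\rho a_j<\gamma s_j$, so

$$
\rho(\gamma a_j-\rho s_j)<(\gamma^2-\rho^2)s_j<0.
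$$

Thus the new output weights of all survivors have the same sign.

**Part 3: runs are short.** A *run* is a maximal interval of big steps. Consider a step of a run, other than the first, whose active neurons are all survivors of the preceding step. Their output weights have a common sign and are large. Hence $\rho$ has that sign, and $\rho a_j\ge\lambda a_j^2s_j>s_j$ for each of them. They all die.

Now consider at most the first $2k+1$ steps of a run. A neuron that dies does not return during these steps. Call a step *fresh* if some neuron is active at it for the first time in the run. There are at most $k$ fresh steps.

Every big step has an active neuron, since $M>2\lambda K$. So the first step is fresh. After a step that is not fresh, all neurons used so far are dead, and the next big step must be fresh. Therefore a run has at most $2k$ steps.

**Part 4: imbalance.** Let $I_j:=\max(A_j/B_j,\,B_j/A_j)$. We claim that, for $1\le n\le n'$,

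$$
I_j(n')\le M\max(I_j(n),M^3).\tag{9}
$$

By (b), we may start just after the last small step in $[n,n')$ at which $j$ is active, or at $n$ if there is none. The later activations of $j$ form blocks of at most $2k$ big steps, separated by at least $\ell$ inactive steps.

By (8) and (a), each activation and each inactive stretch multiplies $I_j$ by at most $Q^C$. The total factor is at most $Q^{Ck(T/\ell+1)}$. This is at most $M$ by the choice of $C_0$, proving (9). In particular, $I_j\le R^5$ throughout.

**Part 5: discharges.** Neuron $j$ *discharges* at a big step if it is active, $\rho a_j>0$, and $A_j>M^4B_j$. It then dies, and $A_j'\le B_j'$ by (8).

At its next activation, $-K<b_j\le2Q$. By (a), we then have $A_j\preceq B_j\preceq1$. From that time on, $I_j\le M^4$ by (9). So each neuron discharges at most once.

Call a run *exceptional* if it starts at step $1$ or contains a discharge. There are at most $k+1$ exceptional runs.

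**Part 6: sizes.** Let $\bar B:=1\vee\max_jb_j$. At a big step, choose an active neuron $i$ that maximizes $|a_i|s_i$ subject to $\rho a_i>0$. Such a neuron exists, and

$$
|\rho|\preceq A_iB_i\preceq(A_i/B_i)\bar B^2 .
$$

Suppose $J\ge M^4$ bounds $A_i/B_i$ at each step of a run. By (7) and (8), every active neuron has $A_j',B_j'\preceq\rho^2$. Hence

$$
J\max(\bar B',A_j',B_j')\le(J\bar B)^4 .
$$

By Part 3, all these quantities are at most $(J\bar B_{\rm start})^{16^k}$ during the run.

For any run, we can take $J=R^5$ and $\bar B_{\rm start}\le R^4$. Together with (a) and (b), this gives $|\theta_n|\le R^d$, which is the first claim.

For a run that is not exceptional, we can take $J=M^4$ and $\bar B_{\rm start}\le M^3$. Thus, outside exceptional runs, every activation leaves $A_j',B_j'\le M^{7\cdot16^k}\le R^{1/4}$.

Among steps $1,\dots,T-1$, there are $n_*$ consecutive steps outside the exceptional runs. A neuron that is inactive throughout them ends with norm at most $1+Q^2$. Any other neuron ends with norm at most $2R^{1/4}+Q^2$. This proves the second claim.

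**Part 7: one neuron.** Let $k=1$. Take $Q:=R^{1/m}$ with $m$ a large absolute constant, and call a step regular if $\nu|\xi|\le Q$. Put $x:=\log R/\log(1/\gamma)$. For any $\kappa$, an irregular step occurs before time $Cx$ with probability at most $R^{-\kappa}$, provided $D_0$ is large.

It therefore suffices to show that a regular path reaches $\{|\theta|\le R^{1/2}\}$ within $Cx$ steps while staying below $R^C$, with $C$ absolute. We follow the path until it does so.

Call a step *mild* if $4\lambda s^2\le\gamma$, and *strong* otherwise. At a mild step, (3) gives

$$
\tfrac\gamma2|a|-2Q\le|a'|\le\gamma|a|+2Q,\qquad b'\le Q^2A,\qquad|b'|\le\gamma|b|+Q^2A^2 .\tag{10}
$$

At a strong step, $s\ge1/Q$, and maximizing over $a$ in (3) gives $b'\le\gamma b+2Q$. If moreover $|a|\ge Q^2$, then

$$
b'\le-\lambda a^2s/2<-K,\qquad|a'|\preceq|a|s^2,\tag{11}
$$

so the next step is mild.

Consequently, at all but possibly the last of the initial strong steps, $|a|<Q^2$ and $-K<b\le\gamma^nR+2Q^2$. These steps end within time $Cx$, with $|\theta|\le R^{20}$.

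During the mild steps that follow, (10) keeps the norm below $R^C$. It also makes first $A\preceq1$ and then $B\preceq1$ within time $Cx$. So either we are done, or a strong step occurs by then.

At that step, $B\preceq A$ by (10). Since $|\theta|>R^{1/2}$, we have $|a|\ge Q^2$ and $s\preceq|a|$. By (11), the neuron becomes inactive with $A'\preceq B'$. By (a), within time $Cx$ and no later than its next activation, $A\preceq B\preceq1$. ∎

### A.2. Proof of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** Put $\omega:=p\lambda\eta$, and let $R=|\theta_0|\ge\Lambda^{D_1}$ with $D_1$ large. Let $T$ be the bound on $\tau$ in Proposition 4.1. Then $e^{\omega\tau}\le R^{q/4}$ and $|\theta_\tau|\le R^{4D}+\nu\max_{n\le T}|\xi_n|$. Hence $\mathbb E\langle\theta_\tau\rangle^{2q}\le CR^\kappa$.

The Cauchy–Schwarz inequality gives $\mathbb E\langle\theta_\tau\rangle^q\le R^{q/2}+C$. Therefore

$$
\mathbb E\Big[e^{\omega\tau}\langle\theta_\tau\rangle^q+\sum_{n<\tau}e^{\omega n}\langle\theta_n\rangle^p\Big]\le R^{q/4}(R^{q/2}+C)+TR^{q/2}\le R^q .
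$$

Iterate this inequality until one of the successive stopping times finds the chain in $\mathsf B$. With $\tau_{\mathsf B}$ the hitting time of $\mathsf B$, we obtain

$$
U(\theta):=\mathbb E_\theta\sum_{n=0}^{\tau_{\mathsf B}}e^{\omega n}\langle\theta_n\rangle^p\le\langle\theta\rangle^q .
$$

Outside $\mathsf B$, the Markov property gives $U=\langle\theta\rangle^p+e^\omega PU$. On $\mathsf B$, we have $PU\le\mathbb E\langle\theta'\rangle^q\le\Lambda^{D_2}$. All the assertions follow. ∎

**Proof of Lemma 4.3.** Write $E:=\mathfrak N-Y$ and $F:=\sum_{j\text{ active}}a_j\zeta_j$. Then $F^2\le kK^2|a|^2$, and

$$
\tfrac12\langle\nabla V,G\rangle=2E(E+Y)+2\varepsilon_0E(E+Y-F)\ge E^2-2K^2-\tfrac\eta2V .
$$

Thus $\langle\nabla V,H\rangle\ge2E^2+\eta V-4K^2$. Also $|H|^2\le CE^2(1+V)+CV$. For small $v$ and $\lambda$, it follows that on $\mathsf S$,

$$
V(\theta-\lambda H)\le(1-\lambda\eta/2)V+4K^2\lambda .
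$$

Since $2\vartheta\nu^2\le\lambda\eta/4$, Gaussian integration gives

$$
P\Psi\le\Psi\exp\big(\lambda(C-\vartheta\eta V/4)\big)\le(1-\lambda)\Psi+C\lambda .
$$

For $\hat P$ the calculation holds everywhere, since $\hat H=\eta\theta$ wherever $\hat H\ne H$, and also outside $\mathsf S$. For $\bar P$, use the convexity of $\Psi$. Finally,

$$
\mathcal A\Psi\le\Psi\,(C-\vartheta\eta V+4\vartheta^2V/\beta)\le-\Psi+C.\qquad∎
$$

### A.3. Proof of Proposition 4.4

We switch off the neurons one at a time. A state has *polynomial size* if its norm is at most $\lambda^{-C}$, with $C$ independent of $\lambda$. All asymptotics in this subsection refer to $\lambda\to0$.

Let $z_j:=\operatorname{ess\,inf}\zeta_j$. For $\delta\in(0,1)$, put

$$
\mathsf E:=\{\theta:b_j+z_j\le\delta\text{ for some }j\}.
$$

Outside $\mathsf E$, all neurons are active, with $s_j>\delta$.

**Lemma A.1.** *There is $C_*$, independent of $\delta$, with the following property. From a state of polynomial size, with probability bounded below as $\lambda\to0$, the chain visits a state of polynomial size in $\mathsf E\cup\{|\theta|\le C_*\}$ within $3\lambda^{-5/4}$ steps.*

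*Proof.* Rescale by setting

$$
x:=\sqrt{2\lambda}\,a,\qquad w:=\sqrt{2\lambda}\,(b+\mathbb E\zeta),\qquad e:=\sqrt{2\lambda}\,(\zeta-\mathbb E\zeta),
$$

and define

$$
L:=|x|^2+|w|^2,\qquad g:=\langle x,w\rangle,\qquad\Phi:=L^2-4g^2=|w+x|^2|w-x|^2 .
$$

Outside $\mathsf E$, we have $\rho=g+\langle x,e\rangle-2\lambda Y$ and

$$
(x',w')=\big(\gamma x-\rho(w+e),\ \gamma w-\rho x\big)+\mathbf n .
$$

Here $\mathbf n$ is Gaussian and independent of the data, with mean $O(\lambda^{3/2})$ and covariance $O(\lambda^2)$. If $L$ is bounded and $|\xi|\le1$, this gives the catapult recursion of [9]:

$$
\rho=g+o(1),\qquad L'=L(1+g^2)-4g^2+o(1).\tag{12}
$$

Our use of $\Phi$ is a form of the balancing effect of large steps [20]. Let $\bar\rho$ be the essential supremum of $|\rho|$ over the data. We consider four cases, each for $\theta\notin\mathsf E$.

*Case 1: $L\le1.9$ and $|\theta|>C_*$.* Without $\mathbf n$,

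$$
L'=\gamma^2L-\rho^2\big(2\gamma-|x|^2-|w+e|^2\big)-4\gamma\lambda Y\rho-2\gamma\rho g .
$$

The bracket is at least $0.05$, and $\mathbb E[\rho g]=g^2-2\lambda g\,\mathbb EY\ge-\lambda^2K^2$. Restoring $\mathbf n$, we get

$$
\mathbb EL'\le(1+\lambda\eta/2)\gamma^2L+C\lambda^2\le\gamma L
$$

if $C_*$ is large.

Start from $L\le1.7$, and stop when Case 1 ceases to apply. The chain stops with $L>1.9$ with probability at most $17/19$. It has not stopped by time $\lambda^{-5/4}$ with probability $o(1)$. So it reaches the required set by that time with probability at least $1/10$.

*Case 2: $\bar\rho^2\le1.9$ and $\Phi\ge1/9$.* Here $|g|\le2$, $g^2\le2\mathbb E\rho^2+C\lambda^2$, and $(1+L)^2\le C\Phi$. We have

$$
\Phi(\gamma x-\rho w,\gamma w-\rho x)=(\gamma^2-\rho^2)^2\Phi,\qquad\nabla_x\Phi=4Lx-8gw .
$$

Without $\mathbf n$, Taylor's formula therefore gives

$$
\Phi'=(\gamma^2-\rho^2)^2\Phi-4\gamma^3L\rho\langle x,e\rangle+8\gamma^3g\rho\langle w,e\rangle+O(\sqrt\lambda\,\rho^2\Phi).
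$$

Since $e$ is centred,

$$
\mathbb E[\rho\langle x,e\rangle]=\mathbb E[\langle x,e\rangle^2-2\lambda Y\langle x,e\rangle]\ge-\lambda^2K^2 .
$$

The third term in $\Phi'$ is $O(\sqrt\lambda(g^2+\rho^2)\Phi)$, and $\mathbf n$ adds $O(\lambda^{3/2}\Phi)$ in expectation. Hence

$$
\mathbb E\Phi'\le\Phi\Big(\gamma^4-(2\gamma^2-1.9-C\sqrt\lambda)\,\mathbb E\rho^2+C\lambda^{3/2}\Big)\le\gamma\Phi .
$$

By this and the maximal inequality, with probability $1-o(1)$ the chain leaves Case 2 within $\lambda^{-5/4}$ steps, at a state of polynomial size.

*Case 3: $\bar\rho^2\le1.9$ and $\Phi<1/9$.* Then $L\le2|g|+1/3$ and $g^2\le1.9+o(1)$. If $|\xi|\le1$, then (12) gives

$$
L'\le2|g|(1-|g|)^2+(1+g^2)/3+o(1)<1.7 .
$$

*Case 4: $\bar\rho^2>1.9$.* The affine functions of $(\zeta,Y)$ form a finite-dimensional subspace of $L^\infty$. On its unit sphere, the map $\varphi\mapsto\mathbb P(\varphi^2>18/19)$ is positive and lower semicontinuous. Thus $\rho^2\ge1.8$ with probability bounded below.

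Suppose this happens, and that the next two Gaussian vectors have norm at most $1$. We claim that $L'\le1.7$ unless one of the next two states is in $\mathsf E$. By the symmetry $(a,Y)\mapsto(-a,-Y)$, assume $\rho>0$. Put $S:=w+e$, and let $S',\rho'$ refer to the next step.

If neither state is in $\mathsf E$, then (3) gives, for small $\lambda$,

$$
\rho x_j\le S_j,\qquad\rho'x_j'\le S_j',\qquad S_j,S_j'\ge\delta\sqrt{2\lambda}.\tag{13}
$$

Indeed, $\delta<b_j'+z_j\le\gamma s_j-\rho a_j+o(1)$, and likewise at the next step.

The first inequality in (13) implies

$$
x_j'\le-(\rho-1/\rho)S_j+O(\lambda)<0,\qquad|S|^2\ge\rho\langle x,S\rangle=(1+o(1))\rho^2.\tag{14}
$$

So $|x'|\ge c$ and $-\langle x',S'\rangle\ge c\delta\sqrt\lambda$. Consequently, $\rho'=(1+o(1))\langle x',S'\rangle<0$. Multiply the second inequality in (13) by $-x_j'$ and sum over $j$. This gives $|x'|^2\le1+o(1)$.

By (14), $\rho$ and $S$ are now bounded, and hence so is $x$. Put $y:=\rho^2$. Then

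$$
|x'|^2=|x|^2-2y+y|w|^2+o(1),\qquad|w|^2\ge y-o(1).
$$

Thus $L\le1+3y-y^2+o(1)$. By (12),

$$
L'\le1+y^2(2-y)+o(1)\le1.648+o(1),
$$

because $y\ge1.8$. This proves the claim.

In summary, after leaving Case 2, the chain reaches $\mathsf E$ or $\{L\le1.7\}$ within two steps, with probability bounded below. Case 1 finishes the proof. ∎

**Lemma A.2.** *Let $\varepsilon>0$. From a state of polynomial size, with probability at least $e^{-\varepsilon/\lambda}$, the chain visits a state of polynomial size with $\min_jb_j\le-K-1$ within $\lambda^{-3/2}$ steps.*

*Proof.* With probability $1-o(1)$, we have $\nu|\xi_n|\le\delta$ for all $n\le\lambda^{-3/2}$. Apply Lemma A.1 from time $1$. With probability bounded below, there is $1\le n\le3\lambda^{-5/4}+1$ at which $\theta_n-\nu\xi_n$ has polynomial size and satisfies one of two conditions:

- its $j$th bias is at most $-z_j+2\delta$ for some $j$;
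- its norm is at most $C_*+1$, in which case we take $j=1$.

At the first such $n$, the variables $\xi_n,\xi_{n+1},\dots$ and $X_{n+1},\dots$ are independent of what has been observed.

For the next $\lceil(C_*+2K+3)/\delta\rceil$ noise vectors, starting with $\xi_n$, require $\nu\xi^{b_j}\in[-4\delta,-3\delta]$, and all other coordinates of $\nu\xi$ in $[-\delta,\delta]$. During these steps, also require $\zeta_j\le z_j+\delta$. For small $\lambda$, this has probability at least $e^{-C\delta/\lambda}$, with $C$ independent of $\delta$.

Under the first condition, neuron $j$ becomes and stays inactive. Under the second, the state stays bounded, so the drift is $O(\lambda)$ per step. In both cases, $b_j$ falls by at least $2\delta$ per step and ends below $-K-1$. The number of added steps does not depend on $\lambda$, so the size remains polynomial. Now choose $\delta$ small. ∎

**Proof of Proposition 4.4.** Let $N:=\lceil\lambda^{-3/2}\rceil$. For $\Xi=(\Xi^a,\Xi^b)$ in (4), consider the event

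$$
\mathcal H:=\Big\{|\Xi_i|\le\lambda^{-1/4}\text{ and }\Xi_i^b\le\tfrac12-(K+1)(1-\gamma^i)\text{ for all }i\le(k+1)N\Big\}.
$$

On $\mathcal H$, a neuron that starts with $b_j\le-K-1$ stays inactive.

To bound $\mathbb P(\mathcal H)$, shift the mean of each $\nu\xi^{b_j}$ to $-\eta\lambda^{7/8}$. This change of measure has relative entropy $O(\lambda^{-3/4})$. Under the new law, $\Xi_i^b$ has mean $-\lambda^{-1/8}(1-\gamma^i)$, and both coordinates have variance at most $C(1-\gamma^i)$.

Each condition in $\mathcal H$ then fails with probability at most $Ce^{-c\lambda^{-1/8}}$. Thus $\mathcal H$ has probability $1-o(1)$ under the new law. The entropy inequality gives $\mathbb P(\mathcal H)\ge e^{-C\lambda^{-3/4}}$.

We now prove the following by induction on the width $k$. For every $\varepsilon>0$, from a state of polynomial size, with probability at least $e^{-\varepsilon/\lambda}$, there is a time in $[N,(k+1)N]$ at which every neuron has norm at most $2\lambda^{-1/4}$.

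The case $k=0$ is trivial. For $k\ge1$, apply Lemma A.2 with $\varepsilon/3$. Then require $\mathcal H$ for the neuron that was switched off, and the inductive event with $\varepsilon/3$ for the remaining network. These two events are independent by Section 4.1. After at least $N$ further steps, the initial term in (4) has norm at most $1$. This completes the induction.

For small $\lambda$, the resulting state lies in $\mathsf S_0$, and $(k+1)N\le\lambda^{-2}$. ∎

### A.4. Proof of Lemma 4.5

We follow the block decomposition of [1, 3]. As in [2], the gradient noise is absorbed by the Gaussian noise.

Let $\Delta,\tilde\Delta$ be independent copies of $\hat H(\theta,X)-\hat h(\theta)$. The variable $\lambda\langle\Delta,\tilde\Delta\rangle$ is centred and uniformly bounded. The formula for the chi-square divergence of a Gaussian mixture gives

$$
\mathrm{KL}(\delta_\theta\hat P\,\|\,\delta_\theta\bar P)\le\mathbb E\,e^{\beta\lambda\langle\Delta,\tilde\Delta\rangle/2}-1\le C\lambda^2\langle\theta\rangle^{12}.
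$$

Next, $|h-\hat h|\le C\sqrt\lambda\langle\theta\rangle^6$. Girsanov's theorem and Remark 2.1 yield

$$
\mathrm{KL}(\delta_\theta\bar P\,\|\,\delta_\theta\mathcal P_\lambda)\le\frac\beta4\int_0^\lambda\mathbb E\big|\hat h(\theta)-h\big(\theta-t\hat h(\theta)+\sqrt{2/\beta}\,B_t\big)\big|^2dt\le C\lambda^2\langle\theta\rangle^C .
$$

By the chain rule and Lemma 4.3, both corresponding $n$-step divergences are at most $C\lambda\Psi(\theta)$ when $n\le\lceil1/\lambda\rceil$.

The Cauchy–Schwarz inequality, together with the bound of the squared Hellinger distance by relative entropy, gives

$$
\|\mu-\mu'\|_f^2\le2\big(\mu(f^2)+\mu'(f^2)\big)\,\mathrm{KL}(\mu\,\|\,\mu').
$$

Applying this twice, we obtain

$$
\|\delta_\theta\hat P^n-\delta_\theta\mathcal P_{\lambda n}\|_f\le C\sqrt\lambda\,\Psi(\theta),\qquad n\le\lceil1/\lambda\rceil.\tag{15}
$$

The diffusion has constant nondegenerate noise and a locally Lipschitz drift, so compact sets are petite. Lemma 4.3 with $\vartheta/2$ gives $\mathcal Af\le-f+C$. The diffusion is therefore non-explosive, with invariant law $\pi_\beta$. Under these conditions, [17, Theorem 6.1] gives

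$$
\|\delta_\theta\mathcal P_t-\pi_\beta\|_f\le Cf(\theta)e^{-ct}.
$$

Hence $\|\mu\mathcal P_t\|_f\le Ce^{-ct}\|\mu\|_f$ for every signed measure $\mu$ of total mass zero.

With $n_i:=n\wedge(i\lceil1/\lambda\rceil)$, write

$$
\hat P^n-\mathcal P_{\lambda n}=\sum_i\hat P^{n_i}\big(\hat P^{n_{i+1}-n_i}-\mathcal P_{\lambda(n_{i+1}-n_i)}\big)\mathcal P_{\lambda(n-n_{i+1})}.
$$

Apply (15), use $\hat P^{n_i}\Psi\le\Psi+C$, and sum the geometric series. ∎

### A.5. Proof of Lemma 4.6

Here $x\asymp y$ means that $x/y$ lies between two positive constants. By symmetry, assume that $a_1=R>0$.

For the first few steps we condition on the data. A coordinate whose value before the noise is bounded can be *placed* in any prescribed bounded interval of length $\epsilon\le1$, with conditional probability at least $c\epsilon$. We require the noise in every coordinate that is not placed to have modulus at most $1$. Neurons not yet in use are placed at each step in the box $|a_j|\le1$, $b_j\in[-K-2,-K-1]$, where they are inactive.

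**Proof of (i).** Neuron 1 is inactive at step $0$, so $\rho$ is bounded at that step. By (3), the following sequence can be realized.

| Time | Neuron 1 | Neuron 2 | $\rho$ at this step |
|---|---|---|---|
| 1 | $a_1=\gamma R+O(1)$; place $t_1\in(0,1/R]$ | place $a_2\in[-K-4,-K-3]$ and $t_2\in[1,2]$ | $\asymp-1$ |
| 2 | $a_1\asymp R$, $b_1\asymp R$ | place $a_2\in[-2,-1]$ and $t_2\in[R^{-3/2},2R^{-3/2}]$ | $\asymp R^2$ |
| 3 | $a_1\asymp-R^3$, $b_1\asymp-R^3$ | $a_2\asymp-R^{1/2}$, $b_2\asymp R^2$ | $\asymp-R^{5/2}$ |
| 4 | $a_1\asymp-R^3$, $b_1\asymp-R^3$ | $a_2\asymp R^{9/2}$, $b_2\asymp-R^3$ | |

For the first row, note that $0<a_1s_1\le2$ and $a_2s_2\le-K-3$. The two short intervals cost $R^{-1}$ and $R^{-3/2}$, so the sequence has probability at least $cR^{-5/2}$. The constants in the table do not depend on $\Gamma$.

Both biases now have order $-R^3$. Fix a large constant $\Gamma_1>2K$, and let $n$ be the largest integer with $\gamma^n(|b_1|\wedge|b_2|)\ge\Gamma_1$. Then $\gamma^n\asymp R^{-3}$ and $n\le C\log R$.

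Let $\Xi_i\in\mathbb R^4$ collect the noise terms (4) of neurons 1 and 2, counted from time $4$. By Chebyshev's inequality,

$$
\mathbb P\big(|\Xi_i|>\tfrac12\Gamma_1\gamma^{i-n}\text{ for some }i\le n\big)\le C\,\Gamma_1^{-2}\sum_{l\ge0}\gamma^{2l}\le\tfrac12 .
$$

On the complementary event, both neurons stay inactive for these $n$ steps. At the end, $a_2\asymp R^{3/2}$, $b_2<-K$, and $a_1,b_1,b_2$ are bounded.

The other neurons meanwhile follow an independent chain of width $k-2$, started in a fixed box. By Lemma 4.2 and Markov's inequality, they lie in a fixed ball at the end with probability at least $1/2$.

None of these final bounds depends on $\Gamma$. Choosing $\Gamma$ larger than all of them proves (i).

**Proof of (ii).** Use the first row of the table, which has probability at least $c/R$. At time $2$, we then have $a_1\asymp b_1\asymp R$.

Suppose that at time $j\in\{2,\dots,k\}$ we have $|a_{j-1}|\asymp b_{j-1}\asymp R^{2^{j-2}}$, and that all earlier neurons have biases at most $-cR^3$. At that time, place $t_j\in[1,2]$ and $|a_j|\in[1,2]$, with $a_ja_{j-1}<0$. This has probability bounded below.

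Then $|\rho|\asymp R^{2^{j-1}}$, and $\rho$ has the sign of $a_{j-1}$. After the step,

$$
b_{j-1}\le-cR^3,\qquad|a_j|\asymp b_j\asymp R^{2^{j-1}}.
$$

By induction, neuron $k$ is the only active neuron at time $k+1$, and $|a_k|\asymp b_k\asymp R^{2^{k-1}}$. One more step gives $|b_k|\asymp R^{3\cdot2^{k-1}}$. ∎
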